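# On the weight range required by smooth decision boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fixed dimension $n\ge2$, threshold networks with integer weights in a range of order $1/d$ can classify any patterns in the unit cube whose classes are a distance $d$ apart. This paper determines how far that range can be reduced, as $d\to0$, when the patterns are labelled by one fixed region and the size of the network is unrestricted. We consider compact regions inside the cube that have no flat face on a hyperplane with integer coefficients. Every such region needs a range of order at least $d^{-1/2}$. The main result is that this bound is attained arbitrarily close to every smooth shape. For each $\alpha<1$, a $C^2$ boundary has an arbitrarily small $C^{1,\alpha}$ perturbation for which a range $O(d^{-1/2})$ suffices. For $n\ge4$ the restriction on $\alpha$ is sharp: no $C^{1,1}$ boundary attains the bound. The only connected $C^2$ boundaries that attain it are rational ellipsoids without rational points, which exist only for $n\le3$. In arithmetic terms, we construct a dense family of $C^{1,\alpha}$ hypersurfaces, each staying at a distance at least $c/q^2$ from every rational point of denominator $q$.

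*Keywords:* Integer weights; Decision boundary; Rational points near hypersurfaces

## 1. Introduction

The range of the weights of a neural network determines how many bits are needed to store each of them. It also limits what the network can do. Threshold units with integer weights in $[-p,p]$ implement only finitely many hyperplanes. If none of these separates two given patterns, adding units or layers will not help.

Draghici (2002) related this limitation to the minimum distance $d$ between patterns of opposite classes. He showed that a range of order $\sqrt n/d$ is always sufficient in the unit cube of $\mathbb R^n$. He also reported problems that were solved with a smaller range than this guarantee requires.

If the patterns may be placed anywhere, the order $1/d$ cannot be improved. However, the patterns of an application come from fixed classes, and close patterns of opposite classes occur only near the decision boundary. It is therefore natural to ask how much can be saved for a fixed boundary, and which boundaries allow the largest saving.

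This paper answers these questions for compact regions without rational faces (see Section 3). We show that: (i) at best, the range can be reduced to order $d^{-1/2}$, which halves the number of bits per weight; (ii) in every dimension, this reduction is achieved by a small $C^{1,\alpha}$ perturbation of any $C^2$ boundary, for any $\alpha<1$; and (iii) among $C^2$ boundaries it is achieved only by certain ellipses and ellipsoids. Table 1 gives a summary.

**Table 1.** Regions without rational faces for which a range $O(d^{-1/2})$ is sufficient.

| Boundary | $n=2,3$ | $n\ge4$ | Result |
|---|---|---|---|
| $C^{1,\alpha}$, $\alpha<1$ | A dense family | A dense family | Proposition 3 |
| $C^{1,1}$ | Some | None | Proposition 4 |
| $C^2$, connected | Exactly the rational ellipsoids without rational points | None | Proposition 4 |
| $C^{2,\beta}$, $\beta>0$ | As for $C^2$ | None, even with a slightly larger exponent | Proposition 5 |

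## 2. Existing work

The distance between patterns also appears in recent work on memorization by threshold networks (Rajput, Sreenivasan, Papailiopoulos, & Karbasi, 2021; Vershynin, 2020). These papers bound the number of units and connections, and allow real weights in the first layer.

The work closest to ours concerns rational points near hypersurfaces. Beresnevich (2012) showed that points of denominator at most $Q$ come within $O(Q^{-2})$ of any nondegenerate analytic hypersurface. He noted that a rational quadric without rational points, such as $x^2+y^2=3$, rules out a general improvement. Huang (2020) counted rational points in wider neighbourhoods. The Oppenheim conjecture, proved by Margulis (1989), is known to give closer points for irrational conics (see Beresnevich & Datta, 2026).

Smith (2025) proved that a connected $C^4$ hypersurface lying in no hyperplane and no rational quadric is approached to within $o(Q^{-2})$. He also obtained a power saving for $C^5$ plane curves other than conics. For $C^4$ boundaries, the arithmetic content of our Proposition 4 follows from his theorem, whose conclusion is stronger than ours. Our contribution is to locate the smoothness at which the phenomenon begins. For closed hypersurfaces, the special role of quadrics persists down to $C^2$, and it disappears in every $C^{1,\alpha}$ with $\alpha<1$. We know of no earlier construction of the latter kind.

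The proofs borrow several ideas. The passage from rational approximation to lattices is due to Dani (1985). Avoiding rational points one scale at a time goes back to Schmidt (1966). Controlling sublattices of all ranks with log-convex thresholds comes from Eskin, Margulis and Mozes (1998). Local perturbations are combined by the colouring method of Donaldson (1996). The contrast between rough and smooth solutions resembles the one found for isometric embeddings after Nash (1954).

## 3. Definitions and general considerations

Throughout, $n\ge2$ is fixed, $K=[-1/2,1/2]^n$, and $|\cdot|$ is the Euclidean norm. Rational points are written $a/q$, with $a\in\mathbb Z^n$ and an integer $q\ge1$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $d$.

A *unit of range $p$* outputs 1 if $w\cdot x+\theta>0$ and 0 otherwise, where $\theta$ and the entries of $w$ are integers in $[-p,p]$. A *network of range $p$* is a strictly layered network of such units, of any size.

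Units of range 1 compute AND and OR of two bits, negation and the identity. Hence a finite set of patterns can be classified with range $p\ge1$ if and only if every pair from opposite classes is separated by some unit of range $p$.

**Definition.** A *region* is a nonempty compact set $\Omega$ in the interior of $K$ which is the closure of its interior and has no *rational face*. The last condition means that no nonempty relatively open subset of its boundary $\Gamma$ lies in a hyperplane with integer coefficients.

Some such condition is needed for a lower bound, since a rational polytope is represented exactly with a finite range.

**Definition.** The *required range* $P_\Omega(d)$ is the least $p\ge1$ such that every $x\in\Omega$ and $y\in K\setminus\Omega$ with $|x-y|\ge d$ are separated by a unit of range $p$.

Thus $P_\Omega(d)$ is the least range that solves all pattern sets labelled by $\Omega$ whose classes are at least $d$ apart.

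**Definition.** Let $\Delta(z)$ be the distance from $z$ to $\Gamma$. The boundary $\Gamma$ is *remote* if there is $c>0$ such that $\Delta(a/q)\ge c/q^2$ for every rational point.

A function is $C^{k,\alpha}$ if its derivatives of order $k$ are Hölder continuous with exponent $\alpha$. A boundary is $C^{k,\alpha}$ if it is locally the graph of such a function.

For a $k$-dimensional rational subspace $L\subseteq\mathbb R^N$, let $\omega_L\in\bigwedge^k\mathbb R^N$ be the exterior product of a basis of $L\cap\mathbb Z^N$. It is defined up to sign, and $\omega_{\{0\}}=1$. Linear maps act on exterior powers in the usual way.

Besides textbook facts, we use the following results.

**(A)** If a convex body in $\mathbb R^N$ contains no integer point, some nonzero integer linear form varies by at most $C(N)$ on it (Khinchin, 1948).

**(B)** For invertible $A$ and rational subspaces $L,L'$, one has $|A\omega_{L\cap L'}|\,|A\omega_{L+L'}|\le|A\omega_L|\,|A\omega_{L'}|$ (Eskin et al., 1998).

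**(C)** A nondegenerate indefinite real quadratic form in at least three variables is either proportional to an integer form or has a dense set of values at integer points (Dani & Margulis, 1989; Margulis, 1989).

**(D)** An indefinite integer quadratic form in at least five variables has a nontrivial integer zero (Meyer's theorem; see Serre, 1973).

**(E)** Let $F$ be an indefinite real quadratic form in $N\ge5$ variables whose eigenvalues have absolute values in $[1,\lambda]$, where $\lambda\ge2$. Then $|F(m)|<1$ for some nonzero $m\in\mathbb Z^N$ with $|m|\le\lambda^{C(N)}$ (Buterus, Götze, Hille, & Margulis, 2022).

**(F)** If a compact connected metric space is a countable union of disjoint closed sets, at most one of them is nonempty (Sierpiński, 1918).

## 4. Main results

### 4.1. Theoretical limits

An available hyperplane either passes through a given rational point or stays well away from it. The mesh of hyperplanes therefore has long cells around points with small denominators. We first show that these points determine the required range. Put

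$$M(d)=\sup_{a,q}\ \frac1{q\,\bigl(d+\Delta(a/q)\bigr)}.$$

**Proposition 1.** *For every region $\Omega$ and all sufficiently small $d$,*

$$\frac{M(d)}{3\sqrt n}\le P_\Omega(d)\le C(n)\,M(d).$$

**Proof.** Assume that $2d<\operatorname{dist}(\Omega,\partial K)$. For the lower bound, let $z=a/q$ and $\rho=d+\Delta(z)$, and suppose that $p\le1/(3\sqrt n\,q\rho)$. A hyperplane of range $p$ that misses $z$ is at a distance at least $1/(\sqrt n\,pq)\ge3\rho$ from it.

Each rational hyperplane meets $\Gamma$ in a closed set that is nowhere dense in $\Gamma$. We can therefore choose $x\in\Gamma$ with $0<|x-z|<\rho$ that lies on no hyperplane of range $p$. Let $y\in K$ be the point at distance $2d$ beyond $x$ on the ray from $z$ through $x$. Hyperplanes of range $p$ through $z$ miss this open ray. The others miss the segment $[x,y]$ because $|y-z|<3\rho$.

Hence every unit of range $p$ has the same output at $y$ as on a neighbourhood of $x$. This neighbourhood contains points of both classes arbitrarily close to $x$. One of them is in the class opposite to $y$ and more than $d$ away from it, so the range $p$ is insufficient.

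For the upper bound, suppose that $p$ is insufficient. All units of range $p$ are then constant on some segment of length at least $d$ joining the two classes. This segment contains points $z\in\Gamma$ and $z+de/2$, where $|e|=1$. With $s=p/(4\sqrt n)$, consider the convex body

$$\{(\theta,w):\ |w-2se|\le s,\quad -3sd/8\le\theta+w\cdot z\le-sd/8\}.$$

All its points satisfy $|w|,|\theta|\le p$ and $\theta+w\cdot z<0<\theta+w\cdot(z+de/2)$. It therefore contains no integer point. By (A), some nonzero integer form

$$q\theta+a\cdot w=q(\theta+w\cdot z)+(a-qz)\cdot w$$

varies by at most $C(n)$ on it. We may take $q\ge0$, and we obtain $qd+|a-qz|\le C(n)/p$.

If $q>0$, then $p\le C(n)M(d)$. If $q=0$, then $p\le C(n)$. The origin shows that $M(d)\ge1/(1+\sqrt n)$, so the upper bound follows in both cases. ∎

**Proposition 2.** *Every region satisfies $c\,d^{-1/2}\le P_\Omega(d)\le C/d$ for small $d$. Moreover, $P_\Omega(d)=O(d^{-1/2})$ if and only if $\Gamma$ is remote.*

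**Proof.** Clearly $M(d)\le1/d$. Since $\Omega$ has interior points, some line $\mathbb R\times\{a'/q_0\}$ with $a'\in\mathbb Z^{n-1}$ meets $\Gamma$, say at $(t,a'/q_0)$. Dirichlet's theorem gives integers $k,l$ with $1\le k\le d^{-1/2}$ and $|kt-l|\le d^{1/2}$. The point $(l/k,a'/q_0)$ can be written with denominator $q=kq_0$, and it satisfies $q(d+\Delta)\le2q_0d^{1/2}$. This proves the lower bound.

If $\Gamma$ is remote, then $q(d+\Delta)\ge qd+c/q\ge2\sqrt{cd}$ at every rational point. Conversely, suppose that $M(d)\le Cd^{-1/2}$ for $d\le d_0$. Put $\eta=\min\{1/(2C),\sqrt{d_0}\}$. Given $a/q$, the choice $d=\eta^2/q^2$ yields $q^2\Delta(a/q)\ge\eta/C-\eta^2\ge\eta/(2C)$. ∎

### 4.2. Boundaries that attain the limit

We shall perturb a function at a sequence of decreasing scales, so that its graph avoids all rational points. Avoiding only the points visible at the current scale is not enough. A near tangency to a rational line or plane would cause failures at later scales. We therefore control rational subspaces of all dimensions together. Two lemmas are needed.

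Let $N=n+2$ and $V=\mathbb R\times\mathbb R^n\times\mathbb R$. Vectors are written $(v_0,v',v_*)$, and the standard basis is $e_0,e_1,\dots,e_n,e_*$. For a $C^1$ function $\psi$ and $y\in\mathbb R^n$, define

$$T_\psi(y)v=\bigl(v_0,\ \ v'-v_0y,\ \ v_*-v_0\psi(y)-\nabla\psi(y)\cdot(v'-v_0y)\bigr).$$

In homogeneous coordinates, this map moves the point $(y,\psi(y))$ to the origin and makes the tangent plane of the graph horizontal.

Give $e_0$ the *level* $-1$, give $e_*$ the level $+1$, and give the other basis vectors the level $0$. The level of an exterior product of basis vectors is the sum of their levels. Every $u\in\bigwedge^kV$ then splits orthogonally as $u=u^-+u^0+u^+$. Write $\pi u=u^0+u^+$ and $Y=[0,1]^n$.

**Lemma 1.** *There is $\kappa=\kappa(n)\in(0,1)$ with the following property. For each $z\in\mathbb Z^n$, let $W_z$ be a set of at most $N$ decomposable unit multivectors of positive degrees. Then there is $\phi\in C^\infty(\mathbb R^n)$, with $|\phi|,|\nabla\phi|,\|D^2\phi\|\le1$ everywhere, such that*

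$$|\pi\,T_{\phi(z+\cdot)+\psi}(y)\,\omega|\ge\kappa \tag{1}$$

*whenever $\omega\in W_z$, $y\in Y$ and $|\psi(y)|,|\nabla\psi(y)|\le\kappa$.*

**Proof.** We first treat one multivector on one cube, and then combine the local solutions.

Let $\omega$ represent the subspace $L$, and let $\varphi\in C^\infty(\mathbb R^n)$. We claim that, for almost every constant $t$, the multivector $\pi T_{\varphi+t}(y)\omega$ is nonzero for all $y$. If it vanishes, then $T_{\varphi+t}(y)L$ contains $e_0$ and lies in $\{v_*=0\}$. That is, $(1,y,\varphi(y)+t)\in L$ and

$$v_*=v_0(\varphi(y)+t)+\nabla\varphi(y)\cdot(v'-v_0y)\quad\text{for all }v\in L.$$

In this case $L\cap\{v_0=1\}$ is the graph of an affine function $\ell$ on an affine subspace $\Sigma\subseteq\mathbb R^n$, and both depend only on $L$. The two conditions say that $y$ is a critical point of $(\ell-\varphi)|_\Sigma$ with critical value $t$. The claim follows from Sard's theorem. If $\Sigma$ is a point, only one value of $t$ is excluded.

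Fix a smooth function $\chi$, equal to 1 near $Y$ and compactly supported in $(-1,2)^n$. We seek $\phi$ in the form $\sum_zt_z\chi(\cdot-z)$ with $|t_z|\le1$. Near $Y$, every translate $\phi(z+\cdot)$ agrees with a member of the compact, finite-dimensional family

$$\mathcal F=\Bigl\{\sum_{z\in\{-1,0,1\}^n}t_z\chi(\cdot-z):\ |t_z|\le1\Bigr\}.$$

For $s>0$, put

$$\kappa_s=\min_{\varphi\in\mathcal F,\ \omega}\ \max_{|t|\le s}\ \min_{y\in Y}\ |\pi T_{\varphi+t}(y)\omega|,$$

where $\omega$ ranges over all decomposable unit multivectors of positive degree. The max–min expression is continuous in $(\varphi,\omega)$, and it is positive by the claim. By compactness, $\kappa_s>0$.

Number the elements of each $W_z$, and start with all $t_z=0$. We perform $2^nN$ rounds, one for each residue class of $\mathbb Z^n$ modulo 2 and each index $l\le N$. In round $i$, consider every $z$ in the current class for which $W_z$ has an $l$-th element $\omega$. Change $t_z$ by at most $s_i$ so that

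$$\min_{y\in Y}|\pi T_{\phi(z+\cdot)}(y)\omega|\ge\kappa_{s_i}. \tag{2}$$

These changes can be made simultaneously, because $\chi(\cdot-z)$ vanishes near the other cubes of the same class.

As long as the coefficients stay in $[-1,1]$, changing each of them by at most $s$ alters the left side of Eq. (2) by at most $Cs$, where $C=C(n)$. Choose $s_1\le1/2$ so small that $|t_z|\le2s_1$ ensures the required bounds on $\phi$. Then put

$$s_{i+1}=\min\{s_i/2,\ \kappa_{s_i}/(4C)\}.$$

The rounds after the $i$-th change each coefficient by at most $2s_{i+1}$ in total, so Eq. (2) survives with the bound $\kappa_{s_i}/2$. All these numbers depend only on $n$. This proves Eq. (1) for $\psi=0$. Its left side is uniformly Lipschitz in bounded $(\psi(y),\nabla\psi(y))$, so the general case follows after decreasing $\kappa$. ∎

Let $C_0=C_0(n)\ge1$ bound the norms of $T_\psi(y)^{\pm1}$ on all exterior powers whenever $y\in Y$ and $|\psi(y)|,|\nabla\psi(y)|\le2$. Put $B=4C_0/\kappa$, and define

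$$S(u)=|u^0|-2|u^-|,\qquad\Phi(u)=\max\{|u|,\ B\,S(u)\}.$$

Note that $|u|\le\Phi(u)\le B|u|$. The passage from one scale to the next will be described by

$$G(v_0,v',v_*)=(R^{-1}v_0,\ R^{\varepsilon}v',\ Rv_*).$$

This map does not expand $e_0\wedge e_*$, so repeated small losses in the ordinary norm could accumulate. The function $\Phi$ is designed to prevent this.

**Lemma 2.** *Let $0<\varepsilon\le1/(2n)$ and $R\ge4B^2$. Let $Uv=v-(tv_0+\xi\cdot v')e_*$, where $t\in\mathbb R$ and $|\xi|\le1$. If $u\in\bigwedge^kV$ and $|\pi Uu|\ge4|u|/B$, then $\Phi(GUu)\ge\Phi(u)$.*

**Proof.** Write $\tilde u=Uu=u-e_*\wedge\iota_\xi u-t\,e_*\wedge\iota_{e_0}u$, where $\iota$ denotes contraction. The two operators applied to $u$ raise the level by 1 and by 2, respectively. Hence $\tilde u^-=u^-$ and $|\tilde u^0|\ge|u^0|-|u^-|$.

The map $G$ preserves levels. It multiplies norms by at most $R^{-1/2}\le1/(2B)$ on level $-1$, by at least 1 on level $0$, and by at least $R$ on level $+1$. Therefore

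$$S(G\tilde u)\ge|\tilde u^0|-|u^-|/B\ge S(u). \tag{3}$$

It remains to show that $\Phi(G\tilde u)\ge|u|$. If $|\tilde u^+|\ge2|u|/B$, then $|G\tilde u|\ge2R|u|/B\ge|u|$. Otherwise $|\tilde u^0|\ge2|u|/B$, and the first inequality in Eq. (3) gives $B\,S(G\tilde u)\ge|u|$. ∎

We can now prove the main result.

**Proposition 3.** *Let $g\in C^2(\mathbb R^n)$ have bounded second derivatives, and let $0<\alpha<1$ and $\eta>0$. There are a function $f$ with $\|f-g\|_{C^{1,\alpha}}<\eta$ and a constant $c>0$ such that*

$$\Bigl|f\Bigl(\frac aq\Bigr)-\frac bq\Bigr|\ge\frac c{q^2}\qquad\text{for all }a/q\in K\text{ and }b\in\mathbb Z. \tag{4}$$

*Suppose in addition that $\{x\in K:g(x)\le0\}$ is nonempty and misses $\partial K$, and that $\nabla g\ne0$ at the zeros of $g$ in $K$. If $\eta$ is small, then $\Omega=\{x\in K:f(x)\le0\}$ is a region with a $C^{1,\alpha}$ boundary, and $P_\Omega(d)=\Theta(d^{-1/2})$ as $d\to0$.*

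**Proof.** We shall construct $f$ as the limit of functions $f_j$. At each scale, only one rational subspace of each dimension will need attention in any given cube, and the two lemmas will deal with it.

*The scales.* Fix $0<\varepsilon\le1/(2n)$ with $(1+\varepsilon)(1+\alpha)<2$. Choose $R\ge4B^2$, and then an integer $j_0\ge1$, so large that

$$\frac1{R^{2\varepsilon}-1}+R^{-2\varepsilon j_0}\sup\|D^2g\|\le\frac\kappa n. \tag{5}$$

Put $r_j=R^{-(1+\varepsilon)j}$ and $h_j=R^{-2j}$. We set

$$f_{j_0}=g,\qquad f_{j+1}(x)=f_j(x)+h_j\,\phi_j(x/r_j),$$

where each $\phi_j$ will be supplied by Lemma 1. The $j$-th increment has $C^{1,\alpha}$ norm $O(h_jr_j^{-1-\alpha})$, and this bound decreases geometrically. After increasing $j_0$, the limit $f$ therefore satisfies $\|f-g\|_{C^{1,\alpha}}<\eta$, whichever $\phi_j$ are chosen. Since $h_j/r_j^2=R^{2\varepsilon j}$, summing the increments and using Eq. (5) also gives

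$$\sup|f-f_j|\le2h_j,\qquad\frac{r_j^2}{h_j}\,\sup\|D^2f_j\|\le\frac\kappa n. \tag{6}$$

*The induction hypothesis.* Define $A_j(x)=G^jT_{f_j}(x)$. Put $D=BC_0^2R$ and $c_k=\gamma^kD^{k^2}$, where $\gamma>0$. We shall maintain

$$\Phi\bigl(A_j(x)\,\omega_L\bigr)\ge c_{\dim L} \tag{7}$$

for every $x\in K$ and every nonzero rational subspace $L\subseteq V$. Since $|\omega_L|\ge1$ and $A_{j_0}(x)^{-1}$ is bounded on $K$, this holds for $j=j_0$ if $\gamma$ is small. Fix such a $\gamma$, and assume Eq. (7) for some $j$.

Consider a cube $r_j(z+Y)$ that meets $K$. Write its points as $x=x_z+r_jy$, where $x_z=r_jz$, and put

$$\psi_z(y)=\bigl(f_j(x_z+r_jy)-f_j(x_z)-r_j\nabla f_j(x_z)\cdot y\bigr)/h_j.$$

By Eq. (6), $|\psi_z|,|\nabla\psi_z|\le\kappa$ on $Y$. Substitution in the definition of $T$ gives

$$A_j(x)=T_{\psi_z}(y)\,A_j(x_z),\qquad A_{j+1}(x)=G\,T_{\phi_j(z+\cdot)+\psi_z}(y)\,A_j(x_z). \tag{8}$$

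*The critical subspaces.* Call a rational subspace $L$ of dimension $k\ge1$ *critical* for this cube if $|A_j(x_z)\omega_L|<C_0Rc_k$. We claim that there is at most one critical subspace of each dimension.

Suppose that $L\ne L'$ are both critical and have dimension $k$. Their intersection and sum have dimensions $k-i$ and $k+i$, with $i\ge1$. Take a point $x\in K$ in the cube, and write $A=A_j(x)$. By Eq. (7), (B) and Eq. (8),

$$\frac{c_{k-i}\,c_{k+i}}{B^2}\le|A\omega_{L\cap L'}|\,|A\omega_{L+L'}|\le|A\omega_L|\,|A\omega_{L'}|<C_0^4R^2c_k^2=\frac{D^2c_k^2}{B^2}.$$

This includes the case $i=k$, since $c_0=1$. But $c_{k-i}c_{k+i}=D^{2i^2}c_k^2\ge D^2c_k^2$, a contradiction.

*The induction step.* Let $W_z$ consist of the normalized multivectors $A_j(x_z)\omega_L$ of the critical subspaces. For cubes that miss $K$, let $W_z$ be empty. Lemma 1 now supplies $\phi_j$. We verify Eq. (7) for $j+1$ at a point $x=x_z+r_jy\in K$ and a subspace $L$ of dimension $k$.

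Suppose that $L$ is not critical. The map $G$ multiplies the norm of any multivector by at least $1/R$, so Eq. (8) gives

$$|A_{j+1}(x)\omega_L|\ge\frac{|A_j(x_z)\omega_L|}{C_0R}\ge c_k.$$

Suppose that $L$ is critical, and put $u=A_j(x)\omega_L$. Let $U$ be the map of Lemma 2 with $t=\phi_j(z+y)$ and $\xi=\nabla\phi_j(z+y)$. Then $T_{\phi_j(z+\cdot)+\psi_z}(y)=UT_{\psi_z}(y)$, and hence $A_{j+1}(x)\omega_L=GUu$. By Eqs. (1) and (8),

$$|\pi Uu|\ge\kappa\,|A_j(x_z)\omega_L|\ge\kappa|u|/C_0=4|u|/B.$$

Lemma 2 gives $\Phi(GUu)\ge\Phi(u)\ge c_k$. This completes the induction.

*The rational points.* Let $x=a/q\in K$ and $b\in\mathbb Z$. Then

$$A_j(x)(q,a,b)=\bigl(qR^{-j},\ 0,\ R^j(b-qf_j(x))\bigr).$$

This vector has no component of level 0, so $\Phi$ equals its norm. By Eq. (7), applied to the line through $(q,a,b)$, the norm is at least $c_1$.

Choose the least $j\ge j_0$ with $qR^{-j}\le c_1/8$. Then $R^j|b-qf_j(x)|\ge c_1/2$, and Eq. (6) gives

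$$R^j|b-qf(x)|\ge c_1/2-2qR^{-j}\ge c_1/4.$$

Since $R^j\le\max\{R^{j_0},\,8Rq/c_1\}\le Cq$, Eq. (4) follows.

*The region.* Under the additional hypotheses, and for small $\eta$, the function $f$ is positive on $\partial K$, is negative somewhere in $K$, and has a nonzero gradient at its zeros in $K$. Thus $\Omega$ has the $C^{1,\alpha}$ boundary $\Gamma=K\cap\{f=0\}$.

The function $f$ is Lipschitz on $K$, and $\Gamma$ is at a positive distance from $\partial K$. Eq. (4) with $b=0$ therefore shows that $\Gamma$ is remote. In particular it has no rational face, since such a face would contain rational points. Proposition 2 completes the proof. ∎

### 4.3. Boundaries with bounded curvature

We now show that the smoothness in Proposition 3 cannot in general be increased.

Call $x\in\Gamma$ *elliptic* if $\Gamma$ has a second order Taylor expansion at $x$ with a definite quadratic part. At such a point there is a matrix $E_x$ such that $\Gamma$ contains the points

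$$x+E_x\bigl(y,\ |y|^2(1+\tau_x(y))\bigr),\qquad y\in\mathbb R^{n-1},\ |y|\le\rho, \tag{9}$$

where $|\tau_x|\le1$ and $\tau_x(y)\to0$ as $y\to0$. Rescaling the tangential coordinates by $s$ and the last coordinate by $s^2$, we can arrange that $|\det E_x|=1$.

For $t\ge1$, define

$$H_{t,x}(q,a)=(q/t,\ z',\ tz_n),\qquad\text{where }(z',z_n)=E_x^{-1}(a-qx).$$

The lattice $\Lambda_{t,x}=H_{t,x}\mathbb Z^{n+1}$ has covolume 1. In this subsection, vectors are written $v=(v_0,v',v_n)$, and $F(v)=v_0v_n-|v'|^2$.

Suppose that $v=H_{t,x}(q,a)$, $q\ne0$ and $|v'/q|\le\rho$. Then $a/q=x+E_x(v'/q,\ v_0v_n/q^2)$. Comparison with Eq. (9) gives

$$q^2\Delta(a/q)\le\|E_x\|\,\bigl(|F(v)|+|v'|^2\,|\tau_x(v'/q)|\bigr). \tag{10}$$

**Lemma 3.** *Let $\Gamma$ be remote. Let $X$ be a nonempty compact connected set of elliptic points on which $E_x$ is continuous, $\rho$ is constant, and $\tau_x(y)\to0$ uniformly. Then there is an integer quadratic form $Z$ of signature $(1,n)$, with no nontrivial integer zero, such that $Z(1,x)=0$ for all $x\in X$. In particular, $n\le3$.*

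**Proof.** We shall show that $F$ is proportional to an integer form on every limit of the lattices $\Lambda_{t,x}$, and then transfer this form back to $\mathbb Z^{n+1}$.

Let $v=H_{t,x}(q,a)$ be a nonzero lattice vector with $|v|\le\rho$. If $q\ne0$, Eq. (10) and remoteness bound $|v|$ from below. If $q=0$, then $1\le|a|\le\|E_x\|\,|v|$. By Mahler's criterion, all the $\Lambda_{t,x}$ lie in a compact set of lattices. Hence

$$\mathcal L=\bigcap_{t_0\ge1}\overline{\{\Lambda_{t,x}:\ t\ge t_0,\ x\in X\}}$$

is nonempty, compact and connected.

Let $\Lambda\in\mathcal L$, and let $v\in\Lambda$ have $v_0\ne0$. Then $v$ is a limit of vectors $H_{t,x}(q,a)$ with $|q|\to\infty$, so Eq. (10) gives $|F(v)|\ge c$. Since $F(v)>0$ implies $v_0\ne0$, the set $F(\Lambda)$ misses the interval $(0,c)$. By (C), the additive group generated by $F(\Lambda)$ is $\lambda\mathbb Z$ for some $\lambda=\lambda(\Lambda)>0$.

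Moreover, $F$ has no nontrivial zero on $\Lambda$. Such a zero $v$ would have $v_0=0$, hence $v'=0$ and $v_n\ne0$. Take $u\in\Lambda$ with $u_0\ne0$. Then $F(u+sv)=F(u)+su_0v_n$ vanishes at a rational $s$, because both coefficients lie in $\lambda\mathbb Z$. Clearing the denominator gives a zero with nonzero first coordinate, which is impossible.

The function $\lambda(\Lambda)$ takes countably many values, since comparing determinants shows that $\lambda^{n+1}$ is rational. Its level sets are closed. Indeed, in a convergent sequence of lattice bases with the same $\lambda$, the coefficients of $F/\lambda$ are coprime integers, and so they are eventually constant. By (F), $\lambda$ is constant on $\mathcal L$.

The lattices $\Lambda_{t,x}$ have uniformly bounded bases. There is therefore $\delta>0$ such that a quadratic form of norm less than $2\delta$ that takes integer values on one of them must be zero. Here the norm is the maximum absolute value on the unit sphere.

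For large $t$, there is a matrix $h$ with $h\Lambda_{t,x}\in\mathcal L$, and we can take $h$ to tend to the identity uniformly in $x$. The form $Z=\lambda^{-1}F\circ h\circ H_{t,x}$ has integer coefficients, signature $(1,n)$ and no nontrivial integer zero. For all $t$ beyond some $t_0$, it satisfies

$$\|Z\circ H_{t,x}^{-1}-F/\lambda\|<\delta. \tag{11}$$

At a given $(t,x)$, at most one integer form satisfies Eq. (11). For a given form, Eq. (11) is an open condition on $(t,x)$. Hence the same $Z$ serves the whole connected set $[t_0,\infty)\times X$.

Evaluating Eq. (11) at $(1,0,\dots,0)$ gives $t^2|Z(1,x)|<\delta$ for all $t\ge t_0$, so $Z(1,x)=0$. Finally, (D) gives $n+1\le4$. ∎

**Proposition 4.** *Let $\Omega$ be a region with boundary $\Gamma$.*

*(i) If $n\ge4$ and $\Gamma$ is $C^{1,1}$, then $\limsup_{d\to0}d^{1/2}P_\Omega(d)=\infty$.*

*(ii) If $\Gamma$ is $C^2$, then $P_\Omega(d)=O(d^{-1/2})$ if and only if every component of $\Gamma$ is an ellipsoid that has an integer equation and no rational point. Such regions exist exactly when $n\le3$.*

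**Proof.** By Proposition 2, we only need to decide when $\Gamma$ is remote.

(i) Cover $\Gamma$ by finitely many graphs with Lipschitz gradients. Consider the points at which the gradient is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula, the unit normals at these points form a null subset of the sphere.

Choose a unit vector $e$ outside this subset, and let $x$ maximize $e\cdot x$ on $\Gamma$. The Hessian at $x$ exists and is both nonsingular and semidefinite. Thus $x$ is elliptic. Lemma 3 with $X=\{x\}$ shows that $\Gamma$ is not remote.

(ii) Suppose that $\Gamma$ is remote, and let $\Gamma_1$ be a component. A point of $\Gamma_1$ farthest from the origin is elliptic. Since $\Gamma$ is $C^2$, every elliptic point has a neighbourhood $X$ in $\Gamma$ satisfying the hypotheses of Lemma 3. An open piece of $\Gamma_1$ therefore lies on a quadric $\mathcal Z=\{x:Z(1,x)=0\}$, where $Z$ is an integer form of signature $(1,n)$. This quadric is an ellipsoid, an elliptic paraboloid or a hyperboloid of two sheets. It is irreducible, and all its points are elliptic.

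Let $W$ be the interior of $\Gamma_1\cap\mathcal Z$ in $\Gamma_1$, and let $x\in\overline W$. By continuity, $\Gamma_1$ and $\mathcal Z$ have the same tangent plane and second fundamental form at $x$. So $x$ is an elliptic point of $\Gamma_1$, and a neighbourhood of $x$ lies on a quadric of the same kind. That quadric shares an open piece with $\mathcal Z$, and therefore equals it.

Hence $W$ is nonempty, open and closed, so $W=\Gamma_1$. It follows that $\Gamma_1$ is a compact component of $\mathcal Z$, which must be an ellipsoid. Being remote, it has no rational point.

Conversely, if an ellipsoid $Z(1,x)=0$ has integer coefficients and no rational point, then $|Z(1,a/q)|\ge1/q^2$. Since $Z(1,\cdot)$ is Lipschitz on $K$, the ellipsoid is remote.

Examples are $16|x|^2=3$ for $n=2$ and $36|x|^2=7$ for $n=3$, because 3 is not a sum of two rational squares and 7 is not a sum of three. By (i), there are no examples for $n\ge4$. ∎

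With a little more smoothness, the exponent $1/2$ itself is lost.

**Proposition 5.** *For $n\ge4$ and $0<\beta\le1$ there is $\sigma=\sigma(n,\beta)>0$ such that every region with a $C^{2,\beta}$ boundary satisfies*

$$\limsup_{d\to0}\ d^{1/2+\sigma}P_\Omega(d)=\infty.$$

**Proof.** Fix an elliptic point $x$. In Eq. (9) we now have $|\tau_x(y)|\le C|y|^\beta$. We claim that there is $J=J(n)\ge1$ such that, for every $\mu>0$ and all large $t$, some nonzero $v\in\Lambda_{t,x}$ satisfies

$$|F(v)|\le t^{-\mu},\qquad|v|\le t^{J\mu}. \tag{12}$$

Any nonzero lattice vector shorter than $t^{-\mu}$ will do. If there is none, Minkowski's second theorem gives a basis matrix $\mathbf B$ with $\|\mathbf B\|\le Ct^{n\mu}$, and hence $\|\mathbf B^{-1}\|\le Ct^{n^2\mu}$. For large $t$, the eigenvalues of the form $t^{(2n^2+1)\mu}F\circ\mathbf B$ have absolute values between 1 and $t^{(2n^2+2n+2)\mu}$. The claim follows from (E).

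Take $\mu=\beta/(8J+4)$, so that $J\mu\le1/2$, and write $v=H_{t,x}(q,a)$ with $q\ge0$. If $q=0$, then $|v'|^2\le t^{-\mu}$ and $|v_n|/t\le t^{-1/2}$. For large $t$ this forces $a=0$, which is impossible. Thus

$$1\le q\le t^{3/2},\qquad|v_0v_n|\le qt^{-1/2},\qquad|v'|^2\le t^{-\mu}+|v_0v_n|.$$

In particular $v'/q\to0$, so Eq. (10) applies.

If $|v'|^2\le2t^{-\mu}$, the term $|v'|^2|\tau_x(v'/q)|$ is at most $2t^{-\mu}$. Otherwise $|v'|^2\le2|v_0v_n|$, so $|v'/q|^2\le2t^{-1/2}$, and that term is at most $Ct^{2J\mu-\beta/4}=Ct^{-\mu}$. In both cases $q^2\Delta(a/q)\le Ct^{-\mu}$.

Put $d=t^{-\mu}/q^2$. Then $t^{-4}\le d\le t^{-\mu}$ and $d^{1/2}M(d)\ge ct^{\mu/2}$. Letting $t\to\infty$ and using Proposition 1 proves the result with $\sigma=\mu/9$. ∎

## 5. Discussion

The required range can be very different for problems that look alike. A disc of radius $2/5$ centred at the origin has a rational point on its boundary, so Proposition 1 gives a range of order $1/d$. The concentric disc of radius $\sqrt3/4\approx0.433$ needs only $d^{-1/2}$. In four or more dimensions, no choice of centre and radius gives a ball this advantage. Nevertheless, Proposition 3 provides arbitrarily small $C^{1,\alpha}$ deformations of the ball that have it. The deformation is chosen once, independently of $d$. It can be made small enough to preserve the labels of any finite training set that avoids the original boundary.

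Draghici (2002) raised the possibility that short-cut connections might allow more efficient solutions. For the regions considered here, they change the required range by at most a factor depending on $n$. The lower bound in Proposition 1 uses only that $|w_i|\le p$ and that $\theta$ is an integer, and only finitely many such hyperplanes meet $K$. In a feedforward network with short-cuts, earlier units contribute an integer to the threshold of each later unit. By induction over the units, two points that none of these hyperplanes separates produce the same outputs throughout the network. All the bounds above therefore hold for arbitrary feedforward topologies.

The results have limitations. They concern the existence of a solution, and say nothing about training or about the number of units. The constant in Proposition 3 depends on $n$, $g$, $\alpha$ and $\eta$, and we have not estimated it. Propositions 4(i) and 5 give lower bounds along a sequence of distances, whereas Proposition 2 holds for all small $d$. We also leave open whether Proposition 3 extends to $C^{1,1}$ boundaries when $n=2$ or $3$.

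## 6. Conclusions

For a fixed region without rational faces, the worst-case weight range of order $1/d$ can be reduced at most to order $d^{-1/2}$. In terms of storage, the number of bits per weight falls at best from $\log_2(1/d)$ to $\frac12\log_2(1/d)$, up to an additive constant.

In every dimension and for every $\alpha<1$, this limit is attained by $C^{1,\alpha}$ boundaries arbitrarily close to any $C^2$ shape. Among connected $C^2$ boundaries it is attained only by rational ellipsoids without rational points. From dimension four onwards it is attained by no $C^{1,1}$ boundary, so the range of Hölder exponents in the construction is the best possible.
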